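\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{supp}{Theorem}[section]
\newtheorem{supplemma}[supp]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumpA}{Assumption}
\renewcommand{\theassumpA}{A\arabic{assumpA}}
\newtheorem{assumpB}{Assumption}
\renewcommand{\theassumpB}{B\arabic{assumpB}}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lw}{\mathsf{L}}
\newcommand{\Rw}{\mathsf{R}}
\newcommand{\Mw}{\mathsf{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cF}{\mathcal{F}}
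\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ee}{\mathrm{e}}

\title{Identifying Changed Panels in Panel Data with Small Fixed Panel Size: Optimal False Discovery Control under Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider many independent panels with as few as three observations each, and ask which of them have changed. The unchanged panels are only assumed to be strictly stationary. Their distributions are unknown, may differ from panel to panel, and need no moments, mixing or symmetry. The changed panels are arbitrary. We construct ratio type rules that control the false discovery rate in finite samples. The main theorem shows that this class is essentially complete. For any number of panels, any panel size and any common distribution of the panels, a procedure that is valid in this model and reliably declares many panels is matched, up to constant factors, by a ratio rule tuned to that distribution. For fixed panel size, and at every level except one critical value, we find exactly the largest proportion of true discoveries that can be guaranteed asymptotically. A single data driven procedure attains it. As by-products, we obtain the critical level and the sharp lower bound for the proportion of changed panels. For mean changes with a common ergodic error sequence, the loss against a known error distribution vanishes as the history before the change grows. For rare changes of equal size in Gaussian panels, the loss is computed exactly.
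\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $N$ panels are observed at $T$ time points and that some of them change at an unknown time. We study how to tell which ones. The number of panels may be large, but $T$ may be as small as three. The observations within a panel are dependent in an unknown way.

Whether a common change has occurred can be tested for long panels~\cite{HH2012}, and the change can be dated even in short ones~\cite{Bai2010}. Pe\v{s}tov\'a and Pe\v{s}ta~\cite{PP2015} gave a ratio type test with a bootstrap for fixed $T$ and an unknown correlation structure; see also~\cite{AHHHW2019,MPP2020}. These methods do not name the changed panels. Methods that do so under serial dependence rely on long series~\cite{Jirak2015,BD2026}. The finite sample guarantees in~\cite{ARM2026} allow dependent panels, but they come from permuting the time points, which requires exchangeability in time. Distribution free control of the false discovery rate is also available when the null statistics are symmetric~\cite{BC2015,AC2017,TZS2025}. Stationarity gives neither exchangeability nor symmetry. Moreover, one short panel carries little evidence on its own. Any $T-1$ increments form one period of a periodic sequence, so they have probability at least $1/(T-1)$ under some stationary law.

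We show that stationarity is nevertheless enough, and we determine how much it allows. Compare the value of a function $f$ on a panel without its last observation with its value on the panel without its first. The panels for which $f$ drops are the candidates. The total rise of $f$ over all panels then bounds, on average, the number of unchanged candidates. This gives finite sample control of the false discovery rate (Theorem~\ref{thm:valid}). The main result is a converse. From any valid procedure one can extract a function $f$ that does about as well, with constants free of $N$, $T$ and the distribution of the data (Theorem~\ref{thm:complete}). For fixed $T$, this leads to the exact limit of what can be discovered and to a procedure that attains it (Theorem~\ref{thm:optimal}). To our knowledge, neither finite sample control nor such a limit was known for this problem.

Several of our tools have precedents. The ratio in Theorem~\ref{thm:valid} is modelled on the knockoff filter~\cite{BC2015}, and its proof can be read as a construction of compound e-values~\cite{RB2024,IWR2024}. It is shown in~\cite{IWR2024} that every valid procedure arises from some compound e-values; our converse says which ones are needed under stationarity. Time shifts are used to test independence of stationary series in~\cite{Harris2020}. Our duality is a measure version of the duality between circulations and rankings in a directed graph~\cite{Hoffman1960,Gupte2011}, and related dualities for tests appear in~\cite{LRR2025}. The simultaneous bounds in Section~\ref{sec:data} follow the approach of~\cite{KR2020}.

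\subsection{Motivation}
The application behind~\cite{PP2015} is a database of yearly claim amounts, pooled by an association of insurers over some ten years. Standard reserving methods need a stable history. If a test finds a common change, the association still has to decide whose history can no longer be used. It should not discard all of them, and ten observations are too few to judge a company in isolation. The companies also differ in size and in their exposure to extreme claims. A list of affected companies should therefore come with an error guarantee that needs no model for the claims.

\section{Panel change point model}\label{sec:model}
Our leading example is the model
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\I\{t>\tau\}+\varepsilon_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
where $T\ge3$ and $\tau<T$. The errors of each panel form a strictly stationary sequence, whose law may depend on~$i$. The levels $\mu_i$ are removed by passing to the increments
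\[
X_i=[Y_{i,2}-Y_{i,1},\ldots,Y_{i,T}-Y_{i,T-1}]^\top\in\RR^m,\qquad m=T-1 .
\]
In these terms, the change adds $\delta_i\be$ to $X_i$, where $\be$ is the $\tau$-th unit vector.

For $x\in\RR^m$, let $\Lw x=(x_1,\ldots,x_{m-1})$ and $\Rw x=(x_2,\ldots,x_m)$. A finite measure on $\RR^m$ is called \emph{stationary} if its images under $\Lw$ and $\Rw$ coincide. Panel $i$ is \emph{stable} if the law of $X_i$ is stationary, and \emph{changed} otherwise. The set of stable panels is denoted by $\cH$. In model~\eqref{model} we have $\cH=\{i:\delta_i=0\}$. We do not impose~\eqref{model} on the changed panels, so several changes, or changes in scale, are covered as well.

\begin{assumpA}\label{ass:A1}
The vectors $X_1,\ldots,X_N$ are independent.
\end{assumpA}

A \emph{procedure} is a possibly randomized measurable rule that maps $X_1,\ldots,X_N$ to a set $\cD\subset\{1,\ldots,N\}$ of declared panels. The members of $\cD\setminus\cH$ are its \emph{true discoveries}.

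\begin{definition}
A procedure is \emph{valid at level} $q\in(0,1)$ if its false discovery rate~\cite{BH1995} satisfies
\[
\E\,\frac{|\cD\cap\cH|}{\max\{|\cD|,1\}}\le q
\]
for all laws of $X_1,\ldots,X_N$ that obey Assumption~\ref{ass:A1}.
\end{definition}

Requiring validity only for stable panels with stationary errors would give the same notion. Indeed, a stationary law on $\RR^m$ extends to a stationary Markov sequence. Restart its partial sums every $n$ steps, with a uniformly random phase. The result is a stationary sequence whose $m$ increments have the given law up to $m/n$ in total variation.

Weak stationarity, which is assumed in~\cite{PP2015} for an asymptotic test, would not be enough here. Every law of $T$ observations is close in total variation to the law of a white noise: truncate it and add a suitable rare Gaussian component. As in~\cite{BS1956}, a procedure valid under weak stationarity could therefore never declare anything with probability above~$q$.

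We write $Qg=\int g\,\mathrm dQ$, and $z^+$, $z^-$ for the positive and negative parts of $z$.

\section{Ratio statistic and finite sample results}\label{sec:ratio}
A \emph{potential} is a bounded Borel function $f:\RR^{m-1}\to\RR$. Put
\[
W_f(x)=f(\Lw x)-f(\Rw x),\qquad K_f=\sup_x W_f^-(x).
\]
Then $\E W_f(X_i)=0$ for every stable panel. Any point of $\RR^{m-1}$ can be reached from any other by $m-1$ shifts, and each shift raises $f$ by at most $K_f$. Hence
\begin{equation}\label{osc}
\sup f-\inf f\le (T-2)K_f ,
\end{equation}
and $K_f>0$ unless $f$ is constant. By telescoping, the difference between a bounded statistic on a stretch of increments and the same statistic on a shifted stretch is of the form $W_f$. So comparisons with placebo dates are included.

Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$, and independent of the data. For a nonconstant potential, define the \emph{candidates} and the \emph{ratio type statistic}
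\[
\cS_f=\{i:W_f(X_i)>U_i\},\qquad
\mathcal R_N(f)=\frac{K_f+\sum_{i=1}^N W_f^-(X_i)}{|\cS_f|}.
\]
The \emph{ratio rule} at level $q$ declares $\cS_f$ if $\mathcal R_N(f)\le q$, and nothing otherwise. The $U_i$ play no role when $f$ is integer valued.

\begin{theorem}[Finite sample validity]\label{thm:valid}
For all $N$, $T\ge3$ and every nonconstant potential, the ratio rule is valid at level~$q$. More generally, suppose that each stable panel is independent of the collection of all panels outside some set of at most $\Delta$ panels, itself included. Then the false discovery rate is at most $q$ if $K_f$ is replaced by $\Delta K_f$ in $\mathcal R_N(f)$.
\end{theorem}

The potential may be learned in any way from an independent group of panels. The numerator has to add up the negative values; counting them, as the knockoff filter does, would fail. For instance, let $T=3$, let the increments cycle through $n,n-1,\ldots,1$ from a random start, and let $f(y)=y$ on $[1,n]$. Such a panel is stable, yet $W_f=1$ with probability $1-1/n$.

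Next, we show that other procedures cannot do much better. For a probability measure $Q$ on $\RR^m$, let
\[
a(f)=Q\min\{W_f^+,1\},\qquad d(f)=QW_f^- .
\]
For panels with law $Q$, these are the means, per panel, of $|\cS_f|$ and of the sum in $\mathcal R_N(f)$.

\begin{theorem}[Completeness]\label{thm:complete}
Let $N\ge1$, $T\ge3$ and $Q$ be arbitrary. Let $\cD$ be any procedure valid at level $q$, and suppose that $\prob[|\cD|\ge k]\ge\gamma$ for some $k,\gamma>0$ when the panels are iid with law $Q$. If $\kappa\ge0$ and $q\ee^{\kappa}/\gamma<q'<1$, then there is a potential $f$ such that
\begin{equation}\label{complete}
\kappa K_f+Nd(f)\le q'Na(f)\qquad\text{and}\qquad N\{a(f)-d(f)\}\ge(1-q')\gamma k .
\end{equation}
\end{theorem}

With $\kappa=1$, the first inequality is the condition $\mathcal R_N(f)\le q'$ with both sums replaced by their means. So even the additive constant $K_f$ is forced by the problem. With $\kappa=0$ and $\gamma$ near one, almost nothing is lost in the level.

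\begin{corollary}[Ratio rules suffice]\label{cor:match}\leavevmode
\begin{enumerate}
\item[(i)] Take $\kappa=1$ in Theorem~\ref{thm:complete}, put $k'=(1-q')\gamma k$, and let $t\ge1$ satisfy $2(1+t)q'<1$. For iid panels with law $Q$, the ratio rule with the potential $f$ at level $2(1+t)q'$ declares at least $k'/2$ panels with probability at least $1-\ee^{-t}-\ee^{-k'/8}$.
\item[(ii)] Let the panels be iid, where $T$ and $Q$ may depend on $N$ in any way, and let $k_N\to\infty$. There are procedures, valid at levels tending to zero, that declare at least $(1-o(1))k_N$ panels with probability tending to one if and only if there are potentials $f_N$ with
\[
Na(f_N)\ge(1-o(1))k_N\qquad\text{and}\qquad K_{f_N}+Nd(f_N)=o(Na(f_N)).
\]
\end{enumerate}
\end{corollary}

A second consequence is that a very small group of changed panels cannot be identified, however large their changes are.

\begin{corollary}[Resolution]\label{cor:resolution}
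Let the panels be iid with law $(1-p)P_0+pQ_1$, where $P_0$ is a stationary law and $Q_1$ is any law. If a procedure valid at level $q$ declares at least one panel with probability $\gamma>\ee q$, then
\[
Np\ge\frac{\gamma}{\ee q(T-2)} .
\]
\end{corollary}

The order $1/(qT)$ is sharp. In model~\eqref{model}, code each increment by $1$ if its modulus exceeds a threshold, and by $0$ otherwise. A shift of a binary word deletes its first symbol and appends any symbol. Let $n(y)$ be the least number of shifts that turn the word $\Rw\be$ into the code of $y$. To reach $\Lw\be$, the old $1$ must leave and a new one must move into place, so
\[
n(\Lw\be)=h:=\max\{\tau-1,T-1-\tau\}\ge(T-2)/2 ,
\]
where $n$ is evaluated on the code $\Lw\be$. The potential $f=n/h$ has $K_f\le1/h$. It gives $W_f=0$ on the code $\mathbf 0$ and $W_f=1$ on the code $\be$. Hence, if the threshold separates the changes from the noise, all changed panels are declared as soon as there are $1/(qh)$ of them. For $T=10$, $\tau=5$ and $q=0.05$, five panels suffice.

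\section{Proportion of changed panels and the critical level}\label{sec:prop}
Theorem~\ref{thm:complete} suggests the quantity
\begin{equation}\label{piq}
\pi_q(Q)=\sup\{a(f)-d(f):\ d(f)\le q\,a(f)\},\qquad 0<q\le1 .
\end{equation}
We also define the \emph{critical level}
\begin{equation}\label{qstar}
q_*(Q)=\min\left\{1,\ \inf_{A}\frac{Q[\Lw x\notin A,\ \Rw x\in A]}{Q[\Lw x\in A,\ \Rw x\notin A]}\right\},
\end{equation}
where $A$ runs over the Borel sets with a positive denominator. Thus $q_*$ is the smallest ratio of entries into a set to exits from it under one shift in time. Note that $q_*(Q)<1$ exactly when $Q$ is not stationary.

\begin{theorem}[Sharp bounds]\label{thm:bounds}
Let $Q$ be any probability measure on $\RR^m$.
\begin{enumerate}
\item[(i)] $\pi_1(Q)$ is the smallest $p$ such that $Q=(1-p)P_0+pQ_1$ for a stationary law $P_0$ and some law $Q_1$.
\item[(ii)] For $0<q<1$, we have $\pi_q(Q)=0$ if $q<q_*(Q)$ and $\pi_q(Q)>0$ if $q>q_*(Q)$. The function $q\mapsto\pi_q(Q)$ is continuous on $(0,1)\setminus\{q_*(Q)\}$.
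\end{enumerate}
\end{theorem}

Part~(i) is the counterpart, under stationarity, of the identifiable proportion for a known null distribution~\cite{GW2004,PS2016}. A critical level of the kind in part~(ii) was found for the Benjamini--Hochberg procedure in~\cite{Chi2007}. Here it applies to all valid procedures, by Theorem~\ref{thm:optimal} below.

Indicator potentials determine $q_*$, but they can be far from optimal in~\eqref{piq}. For $f=\I_A$, the difference $a(f)-d(f)$ is at most the total variation distance between the laws of $\Lw x$ and $\Rw x$. If $T=3$ and $x=(j+1,j)$ with $j$ uniform on $\{1,\ldots,n\}$, this distance is $1/n$. In contrast, $f(y)=y$ on $[1,n+1]$ shows that $\pi_q(Q)=1$.

Suppose that model~\eqref{model} holds with a common error law and iid changes that are independent of the errors. Then $\pi_1(Q)>0$ whenever $\prob[\delta_i\neq0]>0$, even if the changes cancel on average. Indeed, stationarity of $Q$ would force the characteristic function of $\delta_i$ to equal one near the origin, and hence everywhere.

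\section{Data driven procedure}\label{sec:data}
The best potential depends on $Q$. We now choose it from the data, out of a countable family $\cF$ with weights $w_f>0$ that sum to one. The family has two parts, each of total weight $1/2$.

The first part consists of the finite rational linear combinations of indicators of half-open dyadic cubes, with arbitrary positive weights. The second consists of the functions
\[
y\mapsto\I\{v^\top y>l\}-\I\{v'^{\top}y>l'\},\qquad v,v'\in\mathbb Z^{m-1},\quad l,l'\in\mathbb Z .
\]
Their weights are proportional to the product of $(1+|z|)^{-2}$ over all $2m$ integer parameters $z$. The second part is needed only for Theorem~\ref{thm:gauss}.

For $0<\alpha<q$, put
\begin{equation}\label{Vbar}
\bar V_f=\min_{\eta\in\{2^{-1},2^{-2},\ldots\}}\frac{1+\eta}{1-\eta}\left\{\sum_{i=1}^NW_f^-(X_i)+\frac{\max\{K_f,1\}}{\eta}\log\frac1{\alpha w_f\eta}\right\}.
\end{equation}

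\begin{algorithm}[!htb]
\caption{Identification of the changed panels.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Increments $X_1,\ldots,X_N$ and levels $0<\alpha<q<1$.
\ENSURE Declared set $\cD$ and a lower bound $\widehat N_1$ for the number of changed panels.
\STATE draw $U_1,\ldots,U_N$ and compute $\cS_f$ and $\bar V_f$ for $f\in\cF$
\STATE call $f$ admissible if $\bar V_f\le(q-\alpha)|\cS_f|$
\STATE let $\widehat f$ maximize $|\cS_f|-\bar V_f$ over the admissible potentials
\STATE put $\cD=\cS_{\widehat f}$, or $\cD=\emptyset$ if no potential is admissible
\STATE put $\widehat N_1=\max_{f\in\cF}(|\cS_f|-\bar V_f)^+$
\end{algorithmic}
\end{algorithm}

Since $\bar V_f\ge\log(1/w_f)$, only the finitely many potentials with $w_f\ge\ee^{-N}$ matter. Ties are broken by a fixed ordering of $\cF$. The procedure uses no estimate of the change point or of the dependence structure.

\subsection{Validity and optimality of the procedure}

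\begin{theorem}[Validity of the procedure]\label{thm:adaptive}
Under Assumption~\ref{ass:A1}, for all $N$ and $T\ge3$,
\[
\prob\left[|\cS_f\cap\cH|\le\bar V_f\ \text{ for all }f\in\cF\right]\ge1-\alpha .
\]
On this event, $|\cD\cap\cH|\le(q-\alpha)|\cD|$ and $\widehat N_1\le N-|\cH|$. In particular, Procedure~\ref{alg} is valid at level~$q$.
\end{theorem}

The distribution of the data does not determine which panels are stable. A \emph{two-group scheme} for $Q$ is given by a decomposition $Q=(1-p)P_0+pQ_1$ with $P_0$ stationary. Each panel independently receives the law $P_0$ with probability $1-p$, and the law $Q_1$ otherwise. Assumption~\ref{ass:A1} holds conditionally on this assignment. All such schemes produce iid panels with law $Q$, so a guarantee based on the data must hold in each of them.

\begin{theorem}[Optimality]\label{thm:optimal}
Let $T\ge3$ and $Q$ be fixed, let $q\in(0,1)$ with $q\ne q_*(Q)$, and let $N\to\infty$.
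\begin{enumerate}
\item[(i)] Suppose that the data follow a two-group scheme for $Q$, or that Assumption~\ref{ass:A1} holds and $N^{-1}\sum_i\prob[X_i\in B]\to Q(B)$ for every Borel set $B$. Then Procedure~\ref{alg} with $\alpha=q/N$ satisfies
\[
\prob[|\cD\setminus\cH|\ge sN]\to1\ \text{ for }s<\pi_q(Q),\qquad
\prob[\widehat N_1\ge sN]\to1\ \text{ for }s<\pi_1(Q).
\]
\item[(ii)] Let $\cD_N$ be any procedures valid at level $q$. If $\prob[|\cD_N\setminus\cH|\ge sN]\to1$ in every two-group scheme for $Q$, then $s\le\pi_q(Q)$.
\end{enumerate}
\end{theorem}

Thus $\pi_q(Q)$ is exactly the proportion of true discoveries that can be guaranteed at level $q$. One procedure attains it for every $Q$ with $q_*(Q)\ne q$, without any regularity condition. By Theorem~\ref{thm:bounds}(i), the bound $\widehat N_1$ is asymptotically sharp as well.

The statements concern events of probability tending to one, and this matters. Declaring all panels with probability $q$, and none otherwise, is always valid. The effect of such randomization on expected counts is studied in~\cite{NW2023}.

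\section{Comparison with a known error distribution}\label{sec:oracle}
We return to model~\eqref{model} and ask how much is lost by relying on stationarity. The first answer concerns a recent change that follows a long stable history.

\begin{assumpB}\label{ass:B1}
The errors of each panel are a section of a strictly stationary ergodic sequence, with the same law for all panels. The $\delta_i$ are iid with a fixed law and independent of the errors. The number $T-\tau\ge1$ is fixed.
\end{assumpB}

Let $Q_T$ be the law of $X_i$. Count time backwards from the last increment, and let $P_\infty$ and $Q_\infty$ be the laws of the infinite history of increments without and with the change. Let $\theta$ be the largest number with $\theta P_\infty\le Q_\infty$. When the error law is known, the benchmark is
\[
\pi_q^\circ=\sup\{Q_\infty\phi-\theta P_\infty\phi:\ 0\le\phi\le1,\ \theta P_\infty\phi\le qQ_\infty\phi\}.
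\]
This is the usual two-group problem with the largest compatible null proportion. It is solved by thresholding the local false discovery rate~\cite{SC2007}.

\begin{theorem}[Long history]\label{thm:history}
Under Assumption~\ref{ass:B1}, $\pi_q(Q_T)\to\pi_q^\circ$ as $T\to\infty$, for all $q\in(0,1)$ with at most one exception.
\end{theorem}

No moment or mixing condition is needed, and there may be only one observation after the change. The second answer concerns short Gaussian panels with rare changes.

\begin{assumpB}\label{ass:B2}
$T\ge3$ and $\tau<T$ are fixed. The increments of the errors have the law $\mathsf N(0,\Sigma)$ for a fixed positive definite Toeplitz matrix $\Sigma$. The $\delta_i$ are iid and independent of the errors. They equal $\delta^{(N)}$ with probability $p_N$ and zero otherwise, where $p_N\to0$ and $Np_N/\log N\to\infty$.
\end{assumpB}

Let $\Sigma_0$ be the leading $(m-1)\times(m-1)$ block of $\Sigma$. Put $\langle y,z\rangle_0=y^\top\Sigma_0^{-1}z$, with norm $\|\cdot\|_0$, and define
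\[
c=\max\{\|\Lw\be\|_0,\|\Rw\be\|_0\},\qquad \mathcal M=\{\Mw\in\{\Lw,\Rw\}:\|\Mw\be\|_0=c\}.
\]
For $\xi\sim\mathsf N(0,\Sigma)$ and $\Mw\in\mathcal M$, the variable $Z_\Mw=\langle\Mw\be,\Mw\xi\rangle_0/c$ is standard normal. Put
\[
\Pi(b)=\prob\Big[\max_{\Mw\in\mathcal M}Z_\Mw>-b\Big].
\]
This is the normal distribution function $\Phi(b)$ when $\mathcal M$ has one element.

\begin{theorem}[Rare Gaussian changes]\label{thm:gauss}
Let Assumption~\ref{ass:B2} hold with $c\,\delta^{(N)}=\sqrt{2\log(1/p_N)}+b$ for a fixed $b\in\RR$. Let $Q^{(N)}$ be the law of $X_i$, and fix $q\in(0,1)$. Then
\[
\pi_q(Q^{(N)})/p_N\to\Pi(b).
\]
If $r<\Pi(b)$, Procedure~\ref{alg} with $\alpha=q/N$ makes at least $rNp_N$ true discoveries with probability tending to one. If $r>\Pi(b)/(1-q)$, no procedures valid at level $q$ declare at least $rNp_N$ panels with probability tending to one.
\end{theorem}

When the errors are known to be Gaussian with a known $\Sigma$, the corresponding boundary has $(\be^\top\Sigma^{-1}\be)^{1/2}$ in place of $c$ and $\Phi$ in place of $\Pi$; see~\cite{ACR2024}. For independent errors with unit variance,
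\[
\be^\top\Sigma^{-1}\be=\frac{\tau(T-\tau)}T,\qquad c^2=\frac{\max\{\tau(T-1-\tau),(\tau-1)(T-\tau)\}}{T-1}.
\]
For $T=10$ and $\tau=5$, validity under all stationary laws thus requires changes that are asymptotically about $6\%$ larger.

\section{Conclusions}\label{sec:concl}
Changed panels can be identified with finite sample control of the false discovery rate, even when the panels are short and nothing is known about the stable ones beyond strict stationarity. Ratio rules are enough for this task, up to constant factors, whatever $N$ and $T$ are. For fixed $T$, the attainable proportion of true discoveries is~\eqref{piq}, the level below which it vanishes is~\eqref{qstar}, and a data driven procedure reaches this limit away from the critical level.

\subsection{Discussion}
Our upper limits apply to procedures that must be valid when each stable panel has its own law and the changed panels are arbitrary. A procedure that relies on a common error law together with a pure mean shift may do better, at the price of those assumptions.

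Theorem~\ref{thm:optimal} gives no rate of convergence, and the search in Procedure~\ref{alg} is finite but large. In practice one would learn a potential on part of the panels and apply Theorem~\ref{thm:valid} to the rest. On a fixed finite partition, the empirical version of~\eqref{piq} is a linear program. We have not studied these choices numerically.

The proofs of Theorems~\ref{thm:valid} and~\ref{thm:complete} use little about stationarity. They apply whenever the null laws on a compact metric space are those that annihilate a linear space of continuous functions, which then play the role of the $W_f$. Symmetry about zero is one example. Dependence between all the panels, such as that created by common shocks, is not covered.

\appendix

\section{Supporting Theorems}\label{sec:support}
We use the following minimax theorem of Fan~\cite{Fan1953}.

\begin{supp}[Minimax]\label{thm:fan}
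Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. Let $F:\mathcal K\times\mathcal V\to\RR$ be concave and upper semicontinuous in its first argument and convex in its second. Then $\max_{\mathcal K}\inf_{\mathcal V}F=\inf_{\mathcal V}\max_{\mathcal K}F$.
\end{supp}

Fix a probability measure $Q$, a Borel function $\phi:\RR^m\to[0,1]$ and $\zeta\ge0$. Call a pair $(h,\nu)$ \emph{feasible} if $h:\RR^m\to[0,1]$ is Borel, $\nu$ is a nonnegative measure of mass at most $\zeta$, and $hQ+\nu$ is stationary. Let $\sigma_\zeta(\phi)$ be the supremum of $Q(\phi h)$ over the feasible pairs.

\begin{supp}[Duality]\label{thm:dual}
The supremum is attained, and
\[
\sigma_\zeta(\phi)=\inf_f\{Q(\phi-W_f)^++\zeta K_f\},
\]
where $f$ runs over all potentials.
\end{supp}

\begin{supplemma}[From a selection to a potential]\label{lem:pot}
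If $0<q<1$ and $\sigma_\zeta(\phi)<\rho\le qQ\phi$, then there is a potential $f$ with
\[
d(f)+\zeta K_f\le q\,a(f)\qquad\text{and}\qquad a(f)-d(f)\ge Q\phi-\rho .
\]
Moreover, $P\min\{W_f^+,1\}\le d(f)$ for every potential $f$ and every stationary measure $P\le Q$.
\end{supplemma}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The independent case is $\Delta=1$. Write $S_i=\I\{i\in\cS_f\}$ and $B_i=W_f^-(X_i)\le K_f$. For $i\in\cH$,
\begin{equation}\label{key}
\E S_i=\E\min\{W_f^+(X_i),1\}\le\E W_f^+(X_i)=\E B_i .
\end{equation}
Let $J_i\ni i$ be the exceptional set of at most $\Delta$ panels, and put $M_i=\Delta K_f+\sum_{j\notin J_i}B_j$. Then $M_i$ is independent of $(X_i,U_i)$, and
\[
\sum_jB_j\le M_i\le\Delta K_f+\sum_jB_j .
\]
If $\cD\neq\emptyset$, then $q|\cD|\ge\Delta K_f+\sum_jB_j\ge M_i$. With the convention $0/0=0$, the false discovery rate is therefore at most
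\[
q\sum_{i\in\cH}\E\frac{S_i}{M_i}\le q\sum_{i\in\cH}\E\frac{B_i}{M_i}\le q\,\E\frac{\sum_{i\in\cH}B_i}{\sum_jB_j}\le q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\E_Q$ refer to iid panels with law $Q$, and define
\[
\phi(x)=\frac kN\sum_{i=1}^N\E_Q\left[\frac{\I\{i\in\cD,\ |\cD|\ge k\}}{|\cD|}\,\middle|\,X_i=x\right].
\]
Each conditional expectation is at most $1/k$, so $0\le\phi\le1$. Also
\[
Q\phi=\frac kN\,\prob[|\cD|\ge k]\ge\frac{\gamma k}N .
\]

Put $\zeta=\kappa/N$. Let $(h,\nu)$ be feasible, and let $z\le\zeta$ be the mass of $\nu$. Draw the panels independently from the mixture with the three components
\[
\frac{hQ}{1+z},\qquad\frac{\nu}{1+z},\qquad\frac{(1-h)Q}{1+z}.
\]
Mark a panel if it comes from one of the first two. Given the marks, the panels are independent. The marked ones have a law proportional to $hQ+\nu$, so they are stable. By validity, the expected proportion of marked panels in $\cD$ is at most $q$.

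With probability $(1+z)^{-N}\ge\ee^{-\kappa}$, no panel comes from $\nu$. Conditionally on this event, the panels are iid with law $Q$, and given the data, panel $i$ is marked with probability $h(X_i)$. Hence
\[
q\ge\ee^{-\kappa}\,\E_Q\sum_{i=1}^N\frac{\I\{i\in\cD,\ |\cD|\ge k\}}{|\cD|}\,h(X_i)=\ee^{-\kappa}\,\frac Nk\,Q(\phi h).
\]
Taking the supremum over the feasible pairs gives
\[
\sigma_\zeta(\phi)\le\frac{q\ee^\kappa k}N\le\frac{q\ee^\kappa}{\gamma}\,Q\phi<q'Q\phi .
\]
Lemma~\ref{lem:pot}, with $q'$ in place of $q$ and $\rho=q'Q\phi$, now yields~\eqref{complete}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
(i) We have $Na(f)\ge k'>0$, so $f$ is not constant. The variable $|\cS_f|$ is binomial with mean $Na(f)$. By the Chernoff bound, $|\cS_f|\ge Na(f)/2$ with probability at least $1-\ee^{-k'/8}$.

Let $B_i=W_f^-(X_i)$. By convexity, $\E\exp(B_i/K_f)\le1+(\ee-1)d(f)/K_f$. The Markov inequality then gives
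\[
\sum_iB_i\le(\ee-1)Nd(f)+tK_f
\]
with probability at least $1-\ee^{-t}$. Since $t\ge1$, on this event
\[
K_f+\sum_iB_i\le(1+t)\{K_f+Nd(f)\}\le(1+t)q'Na(f).
\]
On both events together, $\mathcal R_N(f)\le2(1+t)q'$.

(ii) Necessity follows from Theorem~\ref{thm:complete} with $\kappa=1$, $\gamma\to1$ and $q'\to0$. For sufficiency, let $\rho_N=\{K_{f_N}+Nd(f_N)\}/\{Na(f_N)\}\to0$. By the Chebyshev inequality, $|\cS_{f_N}|/\{Na(f_N)\}\to1$ in probability. By the Markov inequality, the numerator of $\mathcal R_N(f_N)$ is at most $\sqrt{\rho_N}\,Na(f_N)$ with probability at least $1-\sqrt{\rho_N}$. So the ratio rule at level $2\sqrt{\rho_N}$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resolution}]
Apply Theorem~\ref{thm:complete} with $k=\kappa=1$ and $\ee q/\gamma<q'<1$. The potential is not constant, so $K_f>0$. The first inequality in~\eqref{complete} gives $K_f\le q'N\{a(f)-d(f)\}$. Since $P_0W_f=0$, inequality~\eqref{osc} gives
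\[
a(f)-d(f)\le QW_f=pQ_1W_f\le p(T-2)K_f .
\]
Hence $1\le q'Np(T-2)$. Let $q'\downarrow\ee q/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Write $g(f)=a(f)-d(f)=Q\min\{W_f,1\}$. Since $g(0)=0$, we have $\pi_1(Q)=\sup_fg(f)$.

(i) Apply Theorem~\ref{thm:dual} with $\phi\equiv1$ and $\zeta=0$. The largest mass of a stationary measure below $Q$ equals $\inf_fQ(1-W_f)^+=1-\pi_1(Q)$.

(ii) For a potential $f$, let $A_t=\{f>t\}$. Then
\begin{align*}
d(f)&=\int_\RR Q[\Lw x\notin A_t,\ \Rw x\in A_t]\,\mathrm dt\\
&\ge q_*\int_\RR Q[\Lw x\in A_t,\ \Rw x\notin A_t]\,\mathrm dt=q_*\,QW_f^+\ge q_*a(f).
\end{align*}
If $q<q_*$, the constraint in~\eqref{piq} therefore forces $a(f)=d(f)=0$.

If $q_*<q<1$, some indicator $f_0$ has $c_0:=qa(f_0)-d(f_0)>0$. Then $g(f_0)>0$, so $\pi_q(Q)>0$. The functional $g$ is concave and $d$ is convex. Hence $qa-d=qg-(1-q)d$ is concave. Suppose that $qa(f)-d(f)\ge-\beta$ for some $\beta\ge0$, and let $0<\vartheta<1$. The potential $f_\vartheta=(1-\vartheta)f+\vartheta f_0$ satisfies
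\begin{equation}\label{mix}
qa(f_\vartheta)-d(f_\vartheta)\ge\vartheta c_0-\beta,\qquad g(f_\vartheta)\ge(1-\vartheta)g(f).
\end{equation}
With $\beta=0$ and $\vartheta\downarrow0$, this shows that the supremum in~\eqref{piq} may be restricted to potentials with $d(f)<qa(f)$. As $\pi_q$ is nondecreasing in $q$, left continuity follows.

If $d(f)\le q'a(f)$ for some $q'>q$, then we can take $\beta=q'-q$, because $a(f)\le1$. The choice $\vartheta=\beta/c_0$ gives $\pi_q\ge\{1-(q'-q)/c_0\}\pi_{q'}$ for $q'$ close to $q$. This is right continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Fix $f$ and $\eta$, and put $\lambda=\eta/\max\{K_f,1\}$. Let $S_i$ and $B_i$ be as in the proof of Theorem~\ref{thm:valid}, and let $V_f=|\cS_f\cap\cH|$. Since $S_iB_i=0$,
\[
\prod_{i\in\cH}\{1+\lambda(S_i-B_i)\}=(1+\lambda)^{V_f}\prod_{i\in\cH}(1-\lambda B_i).
\]
The factors on the left are positive and independent, and their means are at most one by~\eqref{key}. The numbers $w_f\eta$ sum to one. By the Markov inequality and a union bound, with probability at least $1-\alpha$ the product is at most $1/(\alpha w_f\eta)$ for all $f$ and $\eta$.

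Now take logarithms, and use
\[
\log(1+\lambda)\ge\frac{\lambda}{1+\eta},\qquad-\log(1-\lambda B_i)\le\frac{\lambda B_i}{1-\eta}.
\]
This gives $V_f\le\bar V_f$ for all $f$. On this event, every $\cS_f$ contains at least $|\cS_f|-\bar V_f$ changed panels, and every admissible $f$ has $V_f\le(q-\alpha)|\cS_f|$. The false discovery rate is thus at most $(q-\alpha)+\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
(i) We may assume $0<s<\pi_q(Q)$, so that $q>q_*$. By~\eqref{mix}, some potential satisfies
\begin{equation}\label{strict}
d(f)<qa(f),\qquad a(f)-d(f)>s .
\end{equation}
The functionals $a$ and $d$ are Lipschitz on $L^1(Q\circ\Lw^{-1}+Q\circ\Rw^{-1})$, and the first part of $\cF$ is dense in this space. So we may take $f\in\cF$. Fix $\eta$ so small that~\eqref{strict} still holds when $d(f)$ is multiplied by $(1+\eta)/(1-\eta)$.

By the Chebyshev inequality, $|\cS_f|/N\to a(f)$ and $N^{-1}\sum_iW_f^-(X_i)\to d(f)$ in probability. The last term in~\eqref{Vbar} is $O(\log N)$. With probability tending to one, $f$ is therefore admissible and $|\cS_f|-\bar V_f\ge sN$. The same inequality then holds for $\widehat f$. By Theorem~\ref{thm:adaptive}, applied conditionally on the assignment in a two-group scheme, $\cD$ contains at least $sN$ changed panels with probability tending to one. The claim about $\widehat N_1$ follows in the same way, without the first condition in~\eqref{strict}.

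(ii) Let $s>0$. Put $G_N=\I\{|\cD_N|\ge sN\}\,N/|\cD_N|\in[0,1/s]$ and
\[
\psi_N(x)=\frac1N\sum_{i=1}^N\E_Q[G_N\I\{i\in\cD_N\}\mid X_i=x],\qquad
\bar G_N(x)=\frac1N\sum_{i=1}^N\E_Q[G_N\mid X_i=x].
\]
Then $0\le\psi_N\le\bar G_N\le1/s$ and $Q\psi_N=\prob[|\cD_N|\ge sN]\to1$. The centered variables $\E_Q[G_N\mid X_i]-\E_QG_N$ are orthogonal projections of $G_N$ onto mutually orthogonal subspaces. The Jensen and Bessel inequalities give
\[
Q(\bar G_N-\E_QG_N)^2\le\frac1N\sum_{i=1}^N\Var\E_Q[G_N\mid X_i]\le\frac{\Var G_N}{N}\to0 .
\]
Along a subsequence, $\E_QG_N\to z$ and $\psi_N\to\psi$ weakly in $L^2(Q)$. We may choose $\psi$ with $0\le\psi\le z$. Also $Q\psi=1$, so $z\ge1$.

Let $0\le h\le1$ be such that $hQ$ is stationary, and consider the two-group scheme with $(1-p)P_0=hQ$. Let $V_N$ be the number of declared panels that were assigned $P_0$. Validity gives
\[
Q(\psi_Nh)=\E[G_NV_N/N]\le q .
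\]
The number of true discoveries is at most $|\cD_N|-V_N$. Since $sG_N\le1$,
\[
Q\{\psi_N(1-h)\}=\E[G_N(|\cD_N|-V_N)/N]\ge s\,\E G_N-\prob[|\cD_N|-V_N<sN],
\]
and the right-hand side tends to $sz$ along the subsequence.

Hence $\phi=\psi/z$ satisfies $\sigma_0(\phi)\le\min\{qQ\phi,\ Q\phi-s\}$. Take $q<q'<1$ and apply Lemma~\ref{lem:pot} at level $q'$ with $\rho\downarrow\sigma_0(\phi)$. This gives $\pi_{q'}(Q)\ge s$. Let $q'\downarrow q$ and use Theorem~\ref{thm:bounds}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:history}]
Regard a function of $X_i$ as a function of the history $(x_t)_{t\le0}$. The image of $\theta P_\infty$ on the last $m$ coordinates is stationary and lies below $Q_T$. Let $f$ satisfy the constraint in~\eqref{piq}, and put $\phi=\min\{W_f^+,1\}$. By Lemma~\ref{lem:pot}, $\theta P_\infty\phi\le d(f)\le qQ_\infty\phi$. Hence $\pi_q(Q_T)\le\pi_q^\circ$.

Let $q^\circ$ be the infimum of $\theta P_\infty\phi/Q_\infty\phi$ over $0\le\phi\le1$ with $Q_\infty\phi>0$. If $q<q^\circ$, then $\pi_q^\circ=0$ and we are done. Let $q>q^\circ$ and $s<\pi_q^\circ$. Mixing with a function that satisfies the constraint strictly, and then approximating in $L^1(Q_\infty)$, we find a function $0\le\phi\le1$ of finitely many coordinates with
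\begin{equation}\label{orstrict}
\theta P_\infty\phi<qQ_\infty\phi,\qquad Q_\infty\phi-\theta P_\infty\phi>s .
\end{equation}

For large $T$, let $h_T$ attain $\sigma_0(\phi)$ for the measure $Q_T$. Choose a subsequence along which $Q_\infty(\phi h_T)$ tends to its upper limit and $h_T\to h$ weakly in $L^2(Q_\infty)$. Let $(\Theta x)_t=x_{t-1}$. For a cylinder set $C$ and all large $T$, the measure $h_TQ_\infty$ gives the same mass to $C$ and $\Theta^{-1}C$. So $P=hQ_\infty$ is invariant under $\Theta$.

With $j=T-\tau$, the map $\Theta^j$ removes the increment that contains the change. Therefore
\[
P=P\circ\Theta^{-j}\le Q_\infty\circ\Theta^{-j}=P_\infty .
\]
An invariant measure that lies below an ergodic one is a multiple of it. Thus $P=\theta'P_\infty$, and $P\le Q_\infty$ gives $\theta'\le\theta$. It follows that $\limsup_T\sigma_0(\phi)\le\theta P_\infty\phi$. By~\eqref{orstrict} and Lemma~\ref{lem:pot}, $\pi_q(Q_T)\ge s$ for all large $T$.
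\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $p=p_N$, $\delta=\delta^{(N)}$, $Q=Q^{(N)}$ and $t_N=\sqrt{2\log(1/p)}$. Let $P_0=\mathsf N(0,\Sigma)$ and $P_1=\mathsf N(\delta\be,\Sigma)$, so that $Q=(1-p)P_0+pP_1$.

\emph{Step 1: a good potential.} For $\Mw\in\mathcal M$, let $v_\Mw$ be the vector $N\Sigma_0^{-1}\Mw\be/c$ rounded down, and let
\[
A_\Mw=\{y:v_\Mw^\top y>\lceil Nt_N\rceil\}.
\]
For $\Mw\notin\mathcal M$, let $A_\Mw=\emptyset$. The potential $f=\I_{A_\Lw}-\I_{A_\Rw}$ belongs to $\cF$, with $K_f\le2$ and $\log(1/w_f)=O(\log N)$. Explicitly,
\[
W_f(x)=\I\{\Lw x\in A_\Lw\}+\I\{\Rw x\in A_\Rw\}-\I\{\Rw x\in A_\Lw\}-\I\{\Lw x\in A_\Rw\}.
\]

Under $P_0$, the variables $v_\Mw^\top\Lw x/N$ and $v_\Mw^\top\Rw x/N$ are centered normal with variance $1+O(1/N)$. As $t_N^2=O(\log N)$, each of the four events has probability $O(p/t_N)=o(p)$.

Under $P_1$, write $x=\xi+\delta\be$. For $\Mw\in\mathcal M$,
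\[
v_\Mw^\top\Mw x/N=Z_\Mw+t_N+b+o_\prob(1).
\]
The vectors $\Lw\be$ and $\Rw\be$ are distinct and have norms at most $c$, so $\langle\Lw\be,\Rw\be\rangle_0<c^2$. Hence the last two events have probability tending to zero. Altogether,
\[
a(f)=p\{\Pi(b)+o(1)\},\qquad d(f)=o(p).
\]
This gives $\liminf\pi_q(Q)/p\ge\Pi(b)$. Moreover, $|\cS_f|/(Np)\to\Pi(b)$ in probability. Taking $\eta=1/2$ in~\eqref{Vbar} shows that $\bar V_f=o_\prob(Np)$. The claim about Procedure~\ref{alg} follows from Theorem~\ref{thm:adaptive}, applied conditionally on the $\delta_i$.

\emph{Step 2: continuing the change in both directions.} Put $\langle x,y\rangle=x^\top\Sigma^{-1}y$. Let $F(x)$ be the error of the best linear prediction of $x_m$ from $\Lw x$ under $P_0$. Let $F'(x)$ be the error of the best linear prediction of $x_1$ from $\Rw x$. Both are scaled to have unit variance. Block inversion of $\Sigma$ gives
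\begin{equation}\label{innov}
\langle x,y\rangle=\langle\Lw x,\Lw y\rangle_0+F(x)F(y)=\langle\Rw x,\Rw y\rangle_0+F'(x)F'(y).
\end{equation}

Define a sequence $(u_t)_{t\in\mathbb Z}$, with windows $\bu_k=(u_{k+1},\ldots,u_{k+m})$, by
\[
\bu_0=\be,\qquad F(\bu_k)=0\ \text{ for }k\ge1,\qquad F'(\bu_k)=0\ \text{ for }k\le-1 .
\]
The Yule--Walker autoregression of order $m-1$ fitted to a positive definite Toeplitz matrix is causal and reproduces that matrix~\cite[Section~8.1]{BD1991}. The backward recursion has the same coefficients. Hence $u_t\to0$ as $|t|\to\infty$.

Let $c_k^2=\langle\bu_k,\bu_k\rangle$, and let $(z_t)$ be any sequence, with windows $\mathbf z_k$. For $k\ge1$, identity~\eqref{innov} gives
\[
\langle\bu_k,\mathbf z_k\rangle=\langle\Rw\bu_{k-1},\Rw\mathbf z_{k-1}\rangle_0=\langle\bu_{k-1},\mathbf z_{k-1}\rangle-F'(\bu_{k-1})F'(\mathbf z_{k-1}).
\]
Taking $z=u$ shows that $\|\Rw\be\|_0=c_1\ge c_2\ge\cdots$. If $c_k=c$, then $\Rw\in\mathcal M$ and $F'(\bu_j)=0$ for $1\le j<k$. In that case
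\begin{equation}\label{tie}
\langle\bu_k,\mathbf z_k\rangle=\langle\Rw\be,\Rw\mathbf z_0\rangle_0 .
\end{equation}
The same statements hold for $k\le-1$, with $\Lw$ in place of $\Rw$.

Now replace $u_t$ by zero for $|t|>n_0$. Choose $n_0>m$ so large that every window containing such an index has $c_k<c$ afterwards. Then $c_k\le c$ for all $k\neq0$, and~\eqref{tie} or its mirror image holds whenever $k\ne0$ and $c_k=c$.

\emph{Step 3: closing the sequence into a cycle.} Let $r(\cdot)$ be the autocovariance function of the autoregression. For odd $n$, consider the $n\times n$ circulant matrix with entries $r(j)$, $|j|<n/2$, as in~\cite{DMS1989}. Its eigenvalues are values of the partial sums $\sum_{|j|<n/2}r(j)\ee^{\mathrm ij\omega}$. These sums converge uniformly to a positive continuous function, so the matrix is positive definite for large $n$. Fix such an $n>2(n_0+m)+1$.

Let $(z_t)$ be the $n$-periodic centered Gaussian sequence with this covariance, and extend $(u_t)_{|t|<n/2}$ periodically. Each window $\mathbf z_k$ has the law $P_0$. For $0<|k|<n/2$, let $\Lambda_k$ be the density of $\mathsf N(\delta\bu_k,\Sigma)$ with respect to $P_0$. Define the event
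\[
E=\left\{\Lambda_k(\mathbf z_k+\delta\bu_k)\le\frac1{n\delta p}\ \text{ for all }0<|k|<n/2\right\}.
\]
We have
\[
\log\Lambda_k(\mathbf z_k+\delta\bu_k)=\delta\langle\bu_k,\mathbf z_k\rangle+\frac{\delta^2c_k^2}2,\qquad
\log\frac1{n\delta p}=\frac{\delta^2c^2}2-bc\delta+o(\delta).
\]
So the $k$-th condition in $E$ reads
\[
\langle\bu_k,\mathbf z_k\rangle\le\delta(c^2-c_k^2)/2-bc+o(1).
\]
If $c_k<c$, it holds with probability tending to one. If $c_k=c$, then by~\eqref{tie} it reads $Z_\Mw\le-b+o(1)$ for some $\Mw\in\mathcal M$, with $\xi=\mathbf z_0$. Hence $\limsup\prob[E^c]\le\Pi(b)$.

\emph{Step 4: a stationary measure below $Q$.} For large $N$, define
\[
P^{(k)}(B)=p\,\prob[E\cap\{\mathbf z_k+\delta\bu_k\in B\}],\qquad
P=(1-p-\delta^{-1})P_0+\sum_{|k|<n/2}P^{(k)} .
\]
The image of $P^{(k)}$ under $\Rw$ equals the image of $P^{(k+1)}$ under $\Lw$, with indices taken modulo $n$. So $P$ is stationary. By the definition of $E$, we have $P^{(k)}\le(n\delta)^{-1}P_0$ for $k\ne0$. The measure $pP_1-P^{(0)}$ is nonnegative and has mass $p\,\prob[E^c]$. Therefore
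\[
0\le Q-P\le\delta^{-1}P_0+(pP_1-P^{(0)}).
\]

Let $f$ be any potential with $d(f)\le qa(f)$, and put $\phi=\min\{W_f^+,1\}$. Lemma~\ref{lem:pot} gives $P\phi\le d(f)$, so
\[
a(f)-d(f)\le(Q-P)\phi\le\delta^{-1}P_0\phi+p\,\prob[E^c].
\]
Furthermore,
\[
P_0\phi\le\frac{a(f)}{1-p}\le\frac{a(f)-d(f)}{(1-p)(1-q)} .
\]
Since $\delta\to\infty$, we obtain $\limsup\pi_q(Q)/p\le\Pi(b)$.

Finally, suppose that procedures valid at level $q$ declare at least $rNp$ panels with probability tending to one. For any $q'\in(q,1)$, Theorem~\ref{thm:complete} with $\kappa=0$ gives $\pi_{q'}(Q)\ge(1-q')(1-o(1))rp$. Hence $(1-q')r\le\Pi(b)$. Let $q'\downarrow q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
If $(h,\nu)$ is feasible and $f$ is a potential, then $(hQ+\nu)W_f=0$. Hence
\[
Q(\phi h)=Q\{(\phi-W_f)h\}-\nu W_f\le Q(\phi-W_f)^++\zeta K_f .
\]

For the reverse inequality, apply a Borel isomorphism from $\RR$ onto $[0,1]$ to each coordinate. It commutes with $\Lw$ and $\Rw$ and preserves all quantities in the statement. So we may work on $[0,1]^m$.

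Let $\mathcal K$ be the set of all pairs $(h,\nu)$ with $0\le h\le1$ and $\nu\ge0$ of mass at most $\zeta$. It is convex, and it is compact in the product of the weak topology of $L^2(Q)$ and the weak topology of measures. Let $\mathcal V$ be the space of continuous functions on $[0,1]^{m-1}$, and put
\[
F((h,\nu),f)=Q\{(\phi-W_f)h\}-\nu W_f .
\]
This function is affine and continuous in $(h,\nu)$, and affine in $f$. Its infimum over $f$ is $Q(\phi h)$ if $hQ+\nu$ is stationary, and $-\infty$ otherwise. Its maximum over $\mathcal K$ is $Q(\phi-W_f)^++\zeta K_f$. Theorem~\ref{thm:fan} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
By Theorem~\ref{thm:dual}, some potential has $Q(\phi-W_f)^++\zeta K_f\le\rho$. Since $0\le\phi\le1$,
\[
(\phi-W_f)^+=(\phi-W_f^+)^++W_f^-,\qquad\min\{W_f^+,1\}\ge\phi-(\phi-W_f^+)^+ .
\]
With $s=Q(\phi-W_f^+)^+\ge0$, this gives $d(f)+\zeta K_f\le\rho-s$ and $a(f)\ge Q\phi-s$. Subtracting proves the second inequality. The first follows from
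\[
\rho-s\le q(Q\phi-s)\le qa(f).
\]
Finally, if $P\le Q$ is stationary, then $P\min\{W_f^+,1\}\le PW_f^+=PW_f^-\le d(f)$.
\end{proof}

\end{document}
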